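# The Entropic Optimality Front Is Enough: Sharp Finite-Horizon Guarantees for Risk-sensitive Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic risk measures can be optimized in a Markov Decision Process (MDP) by dynamic programming. Marthe et al. (2025) proposed to reuse the resulting policies, the *optimality front*, for other risk criteria, and left open whether this admits any error bound. We determine the worst-case error up to a logarithmic factor. Consider an MDP of horizon $H$, stationary or not, whose entropic value functions have span at most $D$. Every history-dependent policy is first-order stochastically dominated, up to a shift $\tilde O(D^{1/3}H^{2/3})$, by a policy that only switches among $\tilde O((H/D)^{1/3})$ fixed members of the front. This rate is optimal. For Value at Risk, Conditional Value at Risk and threshold probabilities, we give an explicit planner with the same accuracy at every risk level $\alpha\le1/2$. It is entropic value iteration with one concave hull per backup. In stationary MDPs a single policy of the front suffices for these three criteria. In non-stationary MDPs every Markov policy can lose $\Omega(H)$.

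## 1 Introduction

Risk is usually specified through the tail of the return: a Value at Risk (VaR), a Conditional Value at Risk (CVaR), or the probability of missing a threshold. Optimal policies for these criteria depend on the history, and are classically computed on an augmented state space [1]. The Entropic Risk Measure (EntRM) is harder to interpret, but it satisfies a Bellman equation on the original states [2].

Marthe, Bounan, Garivier and Vernade [3] proposed to compute the EntRM-optimal policies for all risk parameters, and then to select the best one for the criterion of interest. Chernoff's inequality certifies the performance of the selected policy. It does not say how much better another policy could be, and [3, Section 6] asks whether such an error bound is possible.

We answer this question with three results. They are non-asymptotic, and the numbers of states and actions do not appear in the bounds.

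- **Tail criteria (Section 3).** Selecting one policy from the front is near-optimal in stationary MDPs, but can lose $H/6$ in non-stationary ones. Taking a concave hull in the temperature $1/|\beta|$ after each entropic backup repairs this.
- **All criteria (Section 4).** A policy that switches among members of the front can match every quantile of any given policy simultaneously. One front therefore serves every monotone law-invariant objective, convex or not.
- **Sharpness (Section 5).** Restricting to the front can cost $\Omega(D^{1/3}H^{2/3})$, which matches the upper bound.

All proofs of the theorems are in the appendix.

## 2 Risk-sensitive Planning

### 2.1 The model

We consider a finite MDP with horizon $H$ and initial state $x_1$. At time $t$, action $a$ in state $x$ produces a reward and a next state $(r,x')\sim p_t(\cdot\mid x,a)$. These laws have finite support, $|r|\le1$, and $p\in(0,1/2]$ is a lower bound on their nonzero probabilities. The MDP is *stationary* if $p_t$ does not depend on $t$.

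Policies may be randomized and may depend on the whole history, rewards included. We write $R^\pi$ for the return of $\pi$. Every policy is a mixture of deterministic ones. Under a deterministic policy, each possible trajectory has probability at least $p^H$.

### 2.2 Risk metrics and known guarantees

**Entropic risk and the front.** Let $\mathrm{EntRM}_\beta[X]=\beta^{-1}\log\mathbb E[e^{\beta X}]$, with $\mathrm{EntRM}_0=\mathbb E$. The optimal values over all policies satisfy [2]
$$V^\beta_{H+1}=0,\qquad V^\beta_t(x)=\max_a\ \mathrm{EntRM}_\beta\big[r+V^\beta_{t+1}(x')\big].$$
Let $\pi^*_\beta$ be a deterministic greedy policy. The *optimality front* is the family $(\pi^*_\beta)_{\beta\in\mathbb R}$. The method of [3] uses its risk-averse half, $\beta\le0$.

**Tail criteria.** We use the lower-tail conventions
$$\mathrm{VaR}_\alpha[X]=\inf\{T:\Pr(X\le T)\ge\alpha\},\qquad \mathrm{CVaR}_\alpha[X]=\frac1\alpha\int_0^\alpha\mathrm{VaR}_s[X]\,ds .$$
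The Entropic Value at Risk is $\mathrm{EVaR}_\alpha[X]=\sup_{\tau>0}\{\mathrm{EntRM}_{-1/\tau}[X]-\tau\log(1/\alpha)\}$. It satisfies $\min X\le\mathrm{EVaR}_\alpha\le\mathrm{CVaR}_\alpha\le\mathrm{VaR}_\alpha$ [4]. We call $\tau$ the *temperature*, and write $\mathrm{VaR}^*_\alpha=\sup_\pi\mathrm{VaR}_\alpha[R^\pi]$.

**Stochastic dominance.** We write $X\succeq Y$ if $\Pr(X\le T)\le\Pr(Y\le T)$ for all $T$.

**Known guarantees.** Hau, Petrik and Ghavamzadeh [5] optimize EVaR over a grid of entropic problems. Their error is measured against the optimal EVaR. The usual risk-level decompositions of CVaR and EVaR are not valid for policy optimization [6].

In diffusion models of portfolio choice, the optimal decay rate of a shortfall probability is dual to long-run risk-sensitive control [7, 8]. These results are asymptotic, and are the closest precedents for Corollary 3.3.

Without control, Aubrun and Nechita [9] proved that a strict ordering of two bounded laws by all entropic risks, $\beta=\pm\infty$ included, implies stochastic dominance of long i.i.d. sums. See also [10, 11]. Their theorem is the model for Theorem 4.1. Its proof relies on Cramér's theorem, which is not available for adaptive policies in a time-varying environment.

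### 2.3 The entropic span

Let $\operatorname{sp}f=\max f-\min f$. Throughout, $D\le2H$ is a number such that
$$\operatorname{sp}V_t^\beta\le D\qquad\text{for all }t\text{ and all }\beta\in\mathbb R .$$
It measures how much the current state matters for the rest of the episode. Set
$$B=3+H\log(1/p),\qquad \Lambda=\log(100H^3B).$$
Thus $\Lambda$ is logarithmic in $H$ and doubly logarithmic in $1/p$. The notation $\tilde O$ hides powers of $\Lambda$.

Cut the horizon into $n=\lceil H/\ell\rceil$ blocks of length $\ell$, the last possibly shorter. Any integer $\ell\ge1$ with $n\ge\Lambda$ is allowed. Define a grid of temperatures by
$$\theta=\sqrt{\Lambda/n},\qquad m=\lceil\sqrt{n\Lambda}\rceil,\qquad \mathcal T=\{\tau_i=e^{i\theta}/B:\ 0\le i\le m\}.$$
Let $\omega\le2D$ be the largest value of $\operatorname{sp}(V_t^{s/\tau_i}-V_t^{s/\tau_{i+1}})$ over $t$, $i$ and $s=\pm1$. With $G=2\ell+D$, our error terms are
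$$\delta=G\sqrt{n\Lambda}+2nD,\qquad \delta_0=G\sqrt{n\Lambda}+n\omega\ \le\ \delta .$$
If $1\le D\le H/\Lambda$, the choice $\ell=\lfloor(HD^2/\Lambda)^{1/3}\rfloor$ is allowed and gives
$$\delta\le12\,(D\Lambda)^{1/3}H^{2/3},\qquad m=O\big((H\Lambda^2/D)^{1/3}\big).\tag{1}$$
The error is thus $o(H)$ as soon as $D=o(H/\Lambda)$. Under standard mixing conditions, $D$ does not grow with $H$ at all.

**Proposition 2.1.**

1. *If the MDP is stationary, and every policy reaches any state from any other in expected time at most $t_{\rm hit}$, then all spans are at most $2t_{\rm hit}$.*
2. *If rewards are functions of $(t,x,a)$ and $p_t(y\mid x,a)\le\kappa\,p_t(y\mid\bar x,\bar a)$ for all arguments, then all spans are at most $2\kappa^2$ and $\omega\le2\kappa^4\theta$. The choice $\ell=1$ then gives $\delta_0\le6\kappa^4\sqrt{H\Lambda}$.*

## 3 From Entropic Values to Optimal Quantiles

### 3.1 One policy of the front is not always enough

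**Proposition 3.1.** *For every even $H$ there is a non-stationary MDP with one state, hence $D=0$, and a level $\alpha$ at which every Markov policy has $\mathrm{VaR}_\alpha\le\mathrm{VaR}^*_\alpha-H/6$.*

In this example the first half of the episode is uncontrolled, and the second half offers a safe and a risky action. The right choice depends on how the first half went. The planner must therefore be able to revise its risk parameter.

### 3.2 Concavified value iteration

A function on $\mathcal T$ is *concave* if its piecewise linear interpolation in $\tau$ is concave. Let $\operatorname{cav}$ denote the least concave majorant on $\mathcal T$.

> **Algorithm 1: Concavified entropic value iteration**
>
> *Planning.* Set $U_{H+1}=0$. For $t=H,\dots,1$ and each state $x$, compute
> $$\hat U_t(x,\tau)=\max_a\ \mathrm{EntRM}_{-1/\tau}\big[r+U_{t+1}(x',\tau)\big]\quad(\tau\in\mathcal T),\qquad U_t(x,\cdot)=\operatorname{cav}\hat U_t(x,\cdot).$$
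> *Policy $\sigma_T$ for a target $T$.* At time $t$, let $z$ be $T$ minus the rewards collected so far. Choose $\tau\in\mathcal T$ maximizing $(\hat U_t(x_t,\tau)-z)/\tau$, and play an action attaining $\hat U_t(x_t,\tau)$. Break ties deterministically.

A hull takes time $O(m)$, so planning costs $O(m)$ ordinary value iterations. It is done once for all targets. Define
$$\psi(A)=\max_{\tau\in\mathcal T}\{U_1(x_1,\tau)-A\tau\},\qquad A_\alpha=\min\{\log(1/\alpha),B\}.$$
Without the hulls, $\psi(\log(1/\alpha))$ would be the optimal EVaR on the grid. The hulls can only increase it.

**Theorem 3.2.** *Let $0<\alpha\le1/2$.*

1. *For $T=\psi(A_\alpha)$, we have $\ T\le\mathrm{VaR}_\alpha[R^{\sigma_T}]\le\mathrm{VaR}^*_\alpha\le T+7\delta$.*
2. *For $T=\psi(A_\alpha+\Lambda)$, we have $\ \mathrm{CVaR}_\alpha[R^{\sigma_T}]\ge\sup_\pi\mathrm{CVaR}_\alpha[R^\pi]-10\delta$.*
3. *For every $T$ with $\min_\pi\Pr(R^\pi\le T+7\delta)<1/2$, we have*
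$$\Pr(R^{\sigma_T}\le T)\le\min_\pi\Pr(R^\pi\le T+7\delta).$$

The main point is the upper bound on $\mathrm{VaR}^*_\alpha$, a converse to Chernoff's inequality that holds against all adaptive policies. To prove it, we let an adversary tilt the dynamics at a temperature that it tunes online. This is in the spirit of Blackwell approachability and its link with regularized online learning [12, 13]. Alternating backups with convex hulls is classical in linear differential games [14].

In a stationary MDP the hulls gain at most $O(\delta)$. This gives the error bound asked for in [3].

**Corollary 3.3.** *If the MDP is stationary, then for every $\alpha\le1/2$ there is $\tau\in\mathcal T$ such that $\pi=\pi^*_{-1/\tau}$ satisfies*
$$\mathrm{VaR}_\alpha[R^\pi]\ge\mathrm{CVaR}_\alpha[R^\pi]\ge\mathrm{EVaR}_\alpha[R^\pi]\ge\mathrm{VaR}^*_\alpha-8\delta .$$
*Moreover, $\min_{\tau\in\mathcal T}\Pr(R^{\pi^*_{-1/\tau}}\le T)\le\min_\pi\Pr(R^\pi\le T+8\delta)$ whenever the right side is below $1/2$.*

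## 4 The Front Suffices for Every Objective

Many objectives involve several quantiles at once. Examples are spectral risk measures, means under chance constraints, and non-concave utilities. We handle all of them by matching whole distributions.

A *front-switching policy* picks a parameter $\beta\in\{0\}\cup\{\pm1/\tau:\tau\in\mathcal T\}$ at the start of each block, and follows $\pi^*_\beta$ during that block. The choice may be random and may depend on the history. At most $2m+3$ policies of the front are involved, however many breakpoints the front has.

**Theorem 4.1.** *For every policy $\pi$ there is a front-switching policy $\sigma$ such that*
$$R^\sigma+14\delta_0\ \succeq\ R^\pi .$$
*There is also a front-switching policy $\sigma'$ that uses only $\beta\le0$ and satisfies*
$$\mathrm{CVaR}_\alpha[R^{\sigma'}]\ge\mathrm{CVaR}_\alpha[R^\pi]-15\delta_0\qquad\text{for all }\alpha\in(0,1].$$

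Let $\rho$ be any functional that is monotone for $\succeq$ and satisfies $\rho(X+c)=\rho(X)+c$. In the setting of (1), the theorem gives
$$\sup_{\sigma\ \text{front-switching}}\rho(R^\sigma)\ \ge\ \sup_\pi\rho(R^\pi)-168\,(D\Lambda)^{1/3}H^{2/3}.$$
Under Proposition 2.1(2), the loss is $O(\kappa^4\sqrt{H\Lambda})$.

**Exchanging tilts.** The policy $\sigma$ simulates a *ghost* trajectory of $\pi$ under exponentially tilted dynamics, and plays $\pi^*_\beta$ for the current tilt $\beta$. It increases $|\beta|$ when it falls behind the ghost.

The entropic Bellman equation lets us move the tilt from the ghost to the real trajectory. With our update of $\beta$, this costs a likelihood ratio of at most $e^{1/4}$ over the entire episode. A multiplicative comparison of this kind remains informative for exponentially rare events. Negative tilts control the lower tail and positive tilts control the upper tail. A stopping argument joins the two and removes the constant factors.

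## 5 Hard Instances

Call a policy *supported on the front* if every action it plays is greedy for some $\beta\in\mathbb R$ at the current time and state. This allows any parameter and a switch at every step.

**Theorem 5.1.** *There are constants $c>0$ and $H_0$ such that the following hold.*

1. *Let $k\ge1$ be an integer and $H\ge kH_0$ a multiple of $k$. There are an MDP with $D\le3k$ and $\Lambda=O(\log H)$, and a level $\alpha\le1/2$, such that every policy $\sigma$ supported on the front has*
$$\mathrm{VaR}_\alpha[R^\sigma]\le\mathrm{VaR}^*_\alpha-c\,k^{1/3}H^{2/3}.$$
*For $k=1$ the MDP is stationary.*
2. *For $H\ge H_0$ there is a stationary one-state MDP with $\Lambda=O(\log H)$ in which the corresponding loss is at least $c\sqrt H$.*

Theorem 4.1 is therefore sharp in both $D$ and $H$, up to the factor $\Lambda^{1/3}$. The exponent $2/3$ in Corollary 3.3 is sharp too. The loss can be linear when $D$ is of order $H$, so the dependence on the span cannot be dropped. With one state and $\ell=1$ we have $\delta=2\sqrt{H\Lambda}$, which item 2 matches up to $\sqrt\Lambda$.

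The exponent comes from the cost of changing $\beta$, which can be of order $D$ each time. A similar balance appears in the homogenization of nonconvex Hamilton–Jacobi equations [15].

## 6 Limitations and Discussions

**Regime.** The constants are not optimized, and the bounds are vacuous at the short horizons used in the experiments of [3]. At a fixed level $\alpha$, concentration already makes $\pi^*_0$ near-optimal. The content of our results is their uniformity down to exponentially small levels, where $\pi^*_0$ can lose $\Omega(H)$. The hard instances use very small probabilities and grow with $H$, so a fixed MDP may admit a better rate.

**Computation.** Theorem 4.1 converts a given policy. It does not optimize an arbitrary $\rho$. Discretizing the augmented MDP also gives additive approximations for tail criteria in polynomial time. What Theorem 3.2 adds is that a few entropic backups per state carry the necessary information.

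**Tightness for Algorithm 1.** The policy $\sigma_T$ may leave the front, so Theorem 5.1 does not apply to it. We do not know whether its error bound can be improved.

## 7 Conclusion

When the entropic span is small compared with the horizon, the optimality front is nearly sufficient for every monotone law-invariant objective, at a worst-case price of $\tilde\Theta(D^{1/3}H^{2/3})$. For tail criteria in stationary MDPs, the risk parameter can be chosen once. In general it must be revised during the episode, and for tail criteria a concave hull in the Bellman recursion tells the planner how.

## References

[1] N. Bäuerle and J. Ott. Markov decision processes with average-value-at-risk criteria. *Math. Methods Oper. Res.*, 2011.

[2] R. Howard and J. Matheson. Risk-sensitive Markov decision processes. *Management Science*, 1972.

[3] A. Marthe, S. Bounan, A. Garivier and C. Vernade. Efficient risk-sensitive planning via entropic risk measures. arXiv:2502.20423, 2025.

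[4] A. Ahmadi-Javid. Entropic value-at-risk: a new coherent risk measure. *J. Optim. Theory Appl.*, 2012.

[5] J. L. Hau, M. Petrik and M. Ghavamzadeh. Entropic risk optimization in discounted MDPs. *AISTATS*, 2023.

[6] J. L. Hau, E. Delage, M. Ghavamzadeh and M. Petrik. On dynamic programming decompositions of static risk measures in Markov decision processes. *NeurIPS*, 2023.

[7] H. Hata, H. Nagai and S.-J. Sheu. Asymptotics of the probability minimizing a "down-side" risk. *Ann. Appl. Probab.*, 2010.

[8] H. Nagai. Downside risk minimization via a large deviations approach. *Ann. Appl. Probab.*, 2012.

[9] G. Aubrun and I. Nechita. Stochastic domination for iterated convolutions and catalytic majorization. arXiv:0707.0211.

[10] T. Fritz. The asymptotic comparison of random walks on topological abelian groups. arXiv:2004.13655.

[11] X. Mu, L. Pomatto, P. Strack and O. Tamuz. Monotone additive statistics. arXiv:2102.00618.

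[12] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

[13] J. Abernethy, P. Bartlett and E. Hazan. Blackwell approachability and no-regret learning are equivalent. *COLT*, 2011.

[14] A. N. Krasovskii and N. N. Krasovskii. *Control under Lack of Information*. Birkhäuser, 1995.

[15] I. Capuzzo-Dolcetta and H. Ishii. On the rate of convergence in homogenization of Hamilton–Jacobi equations. *Indiana Univ. Math. J.*, 2001.

[16] N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

## Appendix A. Complements on Section 2

### A.1 Block notation

Since $5<\Lambda\le n\le H$ and $D\le2H$, the definitions give
$$H^{-1/2}\le\theta\le1,\quad m\le1.2\sqrt{n\Lambda},\quad \tau_m\ge100H^3,\quad G\le4H,\quad 2\Lambda\le\delta\le8H^2,$$
$$D+2\le G\le\delta_0/5,\qquad 2D+n\omega\le\delta_0 .$$

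To check (1), put $L=(HD^2/\Lambda)^{1/3}$. Then $D\le L\le H/\Lambda$, so $\Lambda\le n\le3H/L$ and $G\le3L$. Hence $\delta\le(3\sqrt3+6)(D\Lambda)^{1/3}H^{2/3}$.

Let $t_j=\min\{1+j\ell,H+1\}$. Block $j\in\{1,\dots,n\}$ consists of the times $t_{j-1},\dots,t_j-1$. Let $X_j$ be the state at time $t_j$, and $S_j$ the reward collected in the first $j$ blocks. Put
$$W_j^\beta=V^\beta_{t_j},\qquad M^\beta_j=S_j+W_j^\beta(X_j),\qquad \xi_j^\beta=M_j^\beta-M_{j-1}^\beta,\qquad \mu=V_1^0(x_1).$$
Thus $M^0_0=\mu$, and $M_n^\beta$ is the return $R$. The values of $W^\beta_{j-1}$ lie in $[\min W_j^\beta-\ell,\ \max W_j^\beta+\ell]$, so $|\xi_j^\beta|\le G$. The Bellman equation gives, under any policy,
$$\mathrm{EntRM}_\beta[\xi_j^\beta\mid\text{first }j-1\text{ blocks}]\le0,\quad\text{with equality if block }j\text{ follows }\pi^*_\beta.\tag{2}$$

We use Azuma's maximal inequality. A supermartingale $(Z_j)_{j\le n}$ with $Z_0=0$ and increments bounded by $G$ satisfies
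$$\Pr(\max_jZ_j\ge a)\le e^{-a^2/(2nG^2)}.\tag{3}$$
For $a=2\delta_0$, the right side is at most $e^{-2\Lambda}\le10^{-4}$.

### A.2 Proof of Proposition 2.1

**Item 1.** The Bellman operator is nonexpansive and does not depend on time. Hence $\|V^\beta_t-V^\beta_{t+1}\|_\infty\le\|V_H^\beta\|_\infty\le1$.

Run $\pi^*_\beta$ from $(t,x)$ until it hits $y$ or the episode ends, and let $N$ be the number of steps. At that time, the collected reward plus the current value is within $2N$ of $V_t^\beta(y)$. By Jensen's inequality, this sum is a submartingale if $\beta\le0$ and a supermartingale if $\beta\ge0$. Optional stopping gives $V_t^\beta(x)\le V_t^\beta(y)+2t_{\rm hit}$ in the first case, and $V_t^\beta(x)\ge V_t^\beta(y)-2t_{\rm hit}$ in the second. Since $x$ and $y$ are arbitrary, the claim follows.

**Item 2.** For a transition law $P$ at time $t$, let $\Phi^P_\beta(f)=\mathrm{EntRM}_\beta[f(x')]$ with $x'\sim P$. Then
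$$\Phi^P_\beta(f)-\Phi^P_\beta(g)=\int_0^1\mathbb E_{P_s}[f-g]\,ds,\qquad P_s\propto P\,e^{\beta(g+s(f-g))}.$$
For two transition laws $P,P'$ we have $P_s\ge\kappa^{-2}P_s'$. So, as $P$ varies, the left side stays in an interval of length $(1-\kappa^{-2})\operatorname{sp}(f-g)$. Taking $g=0$ gives $\operatorname{sp}V_t^\beta\le2+(1-\kappa^{-2})\operatorname{sp}V^\beta_{t+1}$. All spans are therefore at most $2\kappa^2$.

The derivative of $\Phi_\beta^P(g)$ with respect to $\log|\beta|$ is the tilted mean of $g$ minus $\Phi^P_\beta(g)$. It has the sign of $\beta$ and absolute value at most $\operatorname{sp}g$. A difference of two maxima over actions lies between the extreme differences for single actions. For $\beta/\beta'=e^{\theta}$, these facts give
$$\operatorname{sp}(V_t^\beta-V_t^{\beta'})\le(1-\kappa^{-2})\operatorname{sp}(V_{t+1}^\beta-V_{t+1}^{\beta'})+2\kappa^2\theta .$$
Thus $\omega\le2\kappa^4\theta$. ∎

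## Appendix B. Proofs for Section 3

### B.1 Proof of Proposition 3.1

Let $H=2k$, $\varepsilon=10^{-4}$ and $\alpha=\varepsilon^k$. Each of the first $k$ steps pays $0$ with probability $\varepsilon$, and $1$ otherwise. Each of the last $k$ steps offers two actions. The safe one pays $0$. The risky one pays $-1$ with probability $\varepsilon$, and $1$ otherwise. Call the outcomes of probability $\varepsilon$ *failures*.

Suppose a deterministic Markov policy plays safe $s$ times. If the first $s$ steps and all $k-s$ risky steps fail, then $R\le0$. So $\Pr(R\le0)\ge\alpha$. This passes to mixtures, so every Markov policy has $\mathrm{VaR}_\alpha\le0$.

Now let $f$ and $f'$ count the failures in the two halves. Play safe throughout the second half if $f\le2k/3$, and risky otherwise. In the first case $R\ge k/3$. In the second case $R=2k-f-2f'$, and $R<k/3$ forces $f+f'>7k/6$. Thus $\Pr(R<k/3)\le4^k\varepsilon^{7k/6}<\alpha$, and $\mathrm{VaR}^*_\alpha\ge H/6$. ∎

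### B.2 The certificate

**Lemma B.1.** *For all $T\in\mathbb R$, $\varepsilon\ge0$ and $\tau'\in\mathcal T$,*
$$\Pr(R^{\sigma_T}\le T-\varepsilon)\le e^{-\varepsilon/\tau_m}\exp\big((T-U_1(x_1,\tau'))/\tau'\big).$$

*Proof.* We prove the same bound from every time $t$, state $x$ and residual target $z$, by backward induction. At $t=H+1$ it reads $\mathbf 1\{z\ge\varepsilon\}\le e^{-\varepsilon/\tau_m}e^{z/\tau'}$, which holds.

At time $t$, let $\tau$ be the chosen temperature and put $A=(\hat U_t(x,\tau)-z)/\tau$. Use the induction hypothesis at $\tau$ for every outcome of the chosen action. The probability is then at most
$$e^{-\varepsilon/\tau_m}\,\mathbb E\exp\big((z-r-U_{t+1}(x',\tau))/\tau\big)=e^{-\varepsilon/\tau_m}e^{-A}.$$
By the choice of $\tau$, the affine function $\tau'\mapsto z+A\tau'$ majorizes $\hat U_t(x,\cdot)$. It therefore majorizes $U_t(x,\cdot)$. Hence $-A\le(z-U_t(x,\tau'))/\tau'$ for every $\tau'$. ∎

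### B.3 The converse

Let $v_j(x,\tau)$ be the optimal $\mathrm{EntRM}_{-1/\tau}$ of the reward of block $j$ alone, started from $x$. Put $g_j(\tau)=\min_xv_j(x,\tau)$. With $\beta=-1/\tau$,
$$W_{j-1}^\beta(x)-\max W_j^\beta\le v_j(x,\tau)\le W_{j-1}^\beta(x)-\min W_j^\beta .$$
Hence $v_j(x,\tau)\le g_j(\tau)+2D$ for every $x$.

**Lemma B.2.** *Let $u_0,\dots,u_n:\mathcal T\to[-H,H]$ be concave, with $u_n=0$ and $u_{j-1}\ge u_j+g_j$. Put $\chi(A)=\max_{\tau}\{u_0(\tau)-A\tau\}$. For every policy $\pi$ and every $A\in[\log2,B]$,*
$$\Pr\big(R^\pi\le\chi(A)+7\delta\big)\ge e^{-A}.$$

*Proof.* We may assume that $\pi$ is deterministic. Let $\mathbb P$ be its law, and define
$$\varphi_j(z)=\max_{0\le i\le m}\{u_j(\tau_i)-z\tau_i+6\ell i\}.$$

*Step 1: the maximizer moves slowly.* Suppose that $i$ attains $\varphi_j(z)$ and that $|c|\tau_i\le2\ell$. We claim that
$$\varphi_j(z-c)\le\varphi_j(z)+c\tau_i+4\ell\theta.\tag{4}$$
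Let $s_k$ be the slope of the maximized expression between $\tau_k$ and $\tau_{k+1}$. Its last term contributes $6\ell/((e^\theta-1)\tau_k)$ to this slope. Since $u_j$ is concave, $s_k-s_{k+1}\ge6\ell/\tau_{k+1}$.

Optimality gives $s_i\le0\le s_{i-1}$ whenever these slopes exist. As $e^\theta<3$, we obtain $s_k<-2\ell/\tau_i$ for $k\ge i+1$, and $s_k>2\ell/\tau_i$ for $k\le i-2$. Replacing $z$ by $z-c$ adds $c$ to every slope, so the new maximizer $i'$ satisfies $|i'-i|\le1$. Now $\varphi_j(z-c)\le\varphi_j(z)+c\tau_{i'}$ and $|\tau_{i'}-\tau_i|\le2\theta\tau_i$. This proves (4).

*Step 2: an adaptive tilt.* Set $z_0=A-1/H\ge0$. Before block $j$, choose a temperature $\tau$ attaining $\varphi_j(z_{j-1})$. Let $Y_j=S_j-S_{j-1}$, and let $e_j$ be its conditional $\mathrm{EntRM}_{-1/\tau}$ given the past. Put
$$c_j=(e_j-Y_j)/\tau,\qquad z_j=z_{j-1}-c_j .$$
Each $e^{c_j}$ has conditional mean one. So $d\mathbb Q/d\mathbb P=e^{z_0-z_n}$ defines a probability $\mathbb Q$.

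We have $|c_j|\tau\le2\ell$ and $e_j\le g_j(\tau)+2D$. The hypothesis on $u_{j-1}$ gives $\varphi_j(z_{j-1})+g_j(\tau)\le\varphi_{j-1}(z_{j-1})$. By (4),
$$Y_j+\varphi_j(z_j)\le\varphi_{j-1}(z_{j-1})+2D+4\ell\theta .$$
Sum over $j$, and use $6\ell m+2nD+4\ell n\theta\le6\delta$. On every trajectory,
$$R-z_n\tau\le\chi(z_0)+6\delta\qquad\text{for all }\tau\in\mathcal T.\tag{5}$$

*Step 3: undoing the tilt.* Taking $\tau=\tau_m$ in (5) gives $-z_n\le(2H+48H^2)/(100H^3)\le1/(2H)$. Thus $d\mathbb Q/d\mathbb P\le e^{A-1/(2H)}$ everywhere.

On the event $\{z_n>B+\Lambda\}$ the density is at most $e^{-\Lambda}$, so this event has $\mathbb Q$-probability at most $e^{-\Lambda}$. Outside it, (5) with $\tau=1/B$ gives $R\le\chi(z_0)+6\delta+1+\Lambda/3$.

The function $\chi$ is convex, with $\chi(0)\le H$ and $\chi(A)\ge-H-1$. Hence $\chi(z_0)-\chi(A)\le(2H+1)/(HA)\le4$. Since $5+\Lambda/3\le\delta$, we conclude that
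$$\mathbb P(R\le\chi(A)+7\delta)\ge(1-e^{-\Lambda})\,e^{1/(2H)}e^{-A}\ge e^{-A}.\qquad∎$$

### B.4 Proof of Theorem 3.2

Write $A=A_\alpha$. The policy $\sigma_T$ is deterministic and $e^{-B}<p^H$. Under $\sigma_T$, an event of probability at most $e^{-B}$ is therefore impossible.

**Item 1.** Lemma B.1 gives $\Pr(R^{\sigma_T}\le T-\varepsilon)<e^{-A}$ for every $\varepsilon>0$. This probability is below $\alpha$, both when $A=\log(1/\alpha)$ and when $A=B$. So $\mathrm{VaR}_\alpha[R^{\sigma_T}]\ge T$.

For the upper bound, let $u_j=\min_xU_{t_j}(x,\cdot)$. This is concave, with values in $[-H,H]$. Iterating $U_t\ge\hat U_t$ through block $j$ gives $U_{t_{j-1}}(x,\tau)\ge v_j(x,\tau)+u_j(\tau)$. Thus Lemma B.2 applies, with $\chi\le\psi$. Since $e^{-A}\ge\alpha$, it yields $\mathrm{VaR}^*_\alpha\le\psi(A)+7\delta$.

**Item 2.** Lemma B.1 gives $\Pr(R^{\sigma_T}\le T)\le\alpha e^{-\Lambda}\le\alpha/(2H)$. Since $T\le H$,
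$$\mathrm{CVaR}_\alpha[R^{\sigma_T}]\ge T-\mathbb E(T-R^{\sigma_T})_+/\alpha\ge T-1 .$$

It remains to compare $T$ with $\psi(A)$. Backward induction and Jensen's inequality give $V_t^{-1/\tau}\le U_t(\cdot,\tau)\le V_t^0$. Hoeffding's lemma, applied to $M^0$ under $\pi_0^*$, gives $V_1^{-1/\tau}(x_1)\ge\mu-nG^2/(2\tau)$. By convexity of $\psi$,
$$\psi(A)-\psi(A+\Lambda)\le\psi(0)-\psi(\Lambda)\le\min_{\tau\in\mathcal T}\Big\{\frac{nG^2}{2\tau}+\Lambda\tau\Big\}\le2.4\,G\sqrt{n\Lambda}.$$
The last step uses a grid point in $[\bar\tau/e,\bar\tau]$, where $\bar\tau=G\sqrt{n/\Lambda}$. Hence $\mathrm{CVaR}_\alpha[R^{\sigma_T}]\ge\psi(A)-3\delta\ge\mathrm{VaR}^*_\alpha-10\delta$, which implies the claim.

**Item 3.** Let $\alpha_*=\min_\pi\Pr(R^\pi\le T+7\delta)$, and take $\alpha\in(\alpha_*,1/2]$. Then $\mathrm{VaR}^*_\alpha>T+7\delta$, so $\psi(A_\alpha)>T$ by item 1. Lemma B.1 gives $\Pr(R^{\sigma_T}\le T)\le\alpha$. Let $\alpha\downarrow\alpha_*$. ∎

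### B.5 Proof of Corollary 3.3

Let $\ell_j$ be the length of block $j$, and put $\bar V(\tau)=\max_xV_1^{-1/\tau}(x)$. Consider the optimal entropic value of the stationary MDP over $H\ell_j$ steps. Cutting this horizon into pieces of length $\ell_j$ shows that the value is at least $Hg_j(\tau)$. Cutting it into pieces of length $H$ shows that it is at most $\ell_j\bar V(\tau)$. So $g_j\le(\ell_j/H)\bar V$.

Lemma B.2 therefore applies to $u_j=\frac{H+1-t_j}{H}\operatorname{cav}\bar V$. Taking the hull does not change $\max_\tau\{\bar V(\tau)-A\tau\}$. Hence
$$\mathrm{VaR}^*_\alpha\le\max_{\tau\in\mathcal T}\{V_1^{-1/\tau}(x_1)-A_\alpha\tau\}+D+7\delta .$$
Let $\tau$ attain this maximum, and let $\pi=\pi^*_{-1/\tau}$. If $A_\alpha=\log(1/\alpha)$, the maximum is at most $\mathrm{EVaR}_\alpha[R^\pi]$ by definition. If $A_\alpha=B$, it is at most $\min R^\pi$, because that return has probability at least $e^{-B}$. This proves the first claim. The second follows as in item 3 above, since $\mathcal T$ is finite. ∎

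## Appendix C. Proof of Theorem 4.1

Until the final step, $\pi$ is a fixed deterministic policy with law $\mathbb P^\pi$. Tildes denote quantities of a ghost trajectory, whose actions are chosen by $\pi$.

### C.1 Tuning the tilt

We use a variant of the Prod update of [16]. Let $\eta=\theta/(4G)$ and $w_*=1/(6H)$. Fix a starting index $k$ and set $w_k=w_*$. Given numbers $\Delta_j\in[-2G,2G]$, define for $j>k$
$$b_j=\max\{1/\tau:\ \tau\in\mathcal T,\ 1/\tau\le\eta w_{j-1}\},\qquad w_j=\max\{w_*,\ w_{j-1}-b_j\Delta_j\}.$$
Stop at the first index $\nu\le n$ with $w_\nu\ge B$, and set $\nu=\infty$ if there is none. Until then, $1/\tau_m\le\eta w_{j-1}\le1/\tau_0$. So $b_j$ is well defined, and $e^{-\theta}\eta\le b_j/w_{j-1}\le\eta$.

**Lemma C.1.** *Consecutive values $b_j$ correspond to equal or adjacent grid points. For $k\le j\le\nu\wedge n$,*
$$\sum_{i=k+1}^jb_i\Delta_i\le\frac14-w_j,\qquad\sum_{i=k+1}^j\Delta_i\ge-7G\sqrt{n\Lambda}.$$

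*Proof.* Put $y_i=b_i\Delta_i/w_{i-1}$. Then $|y_i|\le\theta/2\le1/2$, so $|\log(w_i/w_{i-1})|\le\theta$. This proves the first claim.

Each truncation at $w_*$ adds at most $w_*/2$. The first sum is therefore at most $w_*(1+n/2)-w_j\le1/4-w_j$.

For the second sum, note that $|y_i-\eta\Delta_i|\le\theta^2/2$ and $\log(1-y_i)\ge-y_i-y_i^2$. Since $w_j\le3B/2$,
$$\Lambda\ge\log\frac{w_j}{w_*}\ge\sum_i\log(1-y_i)\ge-\eta\sum_i\Delta_i-\frac34n\theta^2 .$$
Now use $n\theta^2=\Lambda$ and $\Lambda/\eta=4G\sqrt{n\Lambda}$. ∎

### C.2 Exchanging tilts

Suppose the first $k$ blocks of the real and ghost trajectories are given. *Tracking with sign $s\in\{-1,1\}$* is the following procedure. In each block $j$ with $k<j\le\nu\wedge n$:

1. Set $\beta_j=sb_j$, and play $\pi^*_{\beta_j}$ in the real MDP.
2. Independently, simulate the next ghost block from its conditional law under $\mathbb P^\pi$, reweighted by $\exp(\beta_j\tilde\xi_j^{\beta_j})/N_j$. Here $N_j$ is the normalizing constant.
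3. Update $w$ with $\Delta_j=\xi_j^{\beta_j}-\tilde\xi_j^{\beta_j}$.

After $\nu$, play $\pi^*_{-B}$ and continue the ghost without reweighting. The ghost is internal randomness and $B=1/\tau_0$, so this is a front-switching policy. Let $\mathbb P$ be the joint law of the two trajectories.

Define a second law $\mathbb Q$, with the same first $k$ blocks, by moving the reweighting. Under $\mathbb Q$ the ghost blocks follow $\mathbb P^\pi$, and each real tracking block is reweighted by $\exp(\beta_j\xi_j^{\beta_j})$. This factor has conditional mean one by (2).

**Lemma C.2.** *We have*
$$\frac{d\mathbb P}{d\mathbb Q}\le e^{1/4-w_{\nu\wedge n}}\ \text{ if }s=-1,\qquad\frac{d\mathbb Q}{d\mathbb P}\le e^{1/4-w_{\nu\wedge n}}\ \text{ if }s=1.\tag{6}$$
*On $\{\nu\le n\}$ this bound is at most $p^H/10$. Moreover, for $k\le j\le\nu\wedge n$,*
$$S_j-S_k\ge\tilde S_j-\tilde S_k-8\delta_0.\tag{7}$$

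*Proof.* By construction, $d\mathbb Q/d\mathbb P=\prod_jN_je^{sb_j\Delta_j}$, where the product runs over the tracking blocks. By (2), $N_j\le1$ if $s=1$, and $N_j\ge1$ if $s=-1$. Lemma C.1 gives (6). On $\{\nu\le n\}$, the bound is at most $e^{1/4-B}\le p^H/10$.

For (7), put $d_i(\beta)=W_i^\beta(X_i)-W_i^\beta(\tilde X_i)$. Then
$$\sum_{i=k+1}^j\Delta_i=(S_j-S_k)-(\tilde S_j-\tilde S_k)+\sum_{i=k+1}^j\big(d_i(\beta_i)-d_{i-1}(\beta_i)\big).$$
We have $|d_i|\le D$ and $|d_i(\beta_i)-d_i(\beta_{i+1})|\le\omega$. After regrouping, the last sum is at most $2D+n\omega\le\delta_0$. Lemma C.1 concludes the proof. ∎

### C.3 The lower tail

Say that the *alarm* rings at the first $j\le n$ with $M_j^0<\mu-3\delta_0$. At that index, $M_j^0\ge\mu-3\delta_0-G$.

**Lemma C.3.** *From any real history at which the alarm rings, there is a front-switching continuation that uses only $\beta<0$ and satisfies*
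$$\Pr(R+14\delta_0\le T)\le2\,\mathbb P^\pi(R\le T)\qquad\text{for all }T.$$

*Proof.* Let $k$ be the index of the alarm. Draw the first $k$ ghost blocks from $\mathbb P^\pi$ conditioned on $\tilde M_k^0<\mu+2\delta_0$. By (2) and (3), this event has probability at least $1-10^{-4}$. We then have $S_k\ge\tilde S_k-5\delta_0-G-D$.

Now track with sign $-1$. By (7),
$$S_j\ge\tilde S_j-13\delta_0-G-D\qquad(k\le j\le\nu\wedge n).\tag{8}$$

If $\nu=\infty$, this gives $R+14\delta_0\ge\tilde R$. Under $\mathbb Q$, the ghost has the conditioned law $\mathbb P^\pi$. So (6) yields
$$\mathbb P(\nu=\infty,\ R+14\delta_0\le T)\le e^{1/4}\,\mathbb Q(\tilde R\le T)\le1.3\,\mathbb P^\pi(R\le T).$$

If $\nu\le n$, the real trajectory finishes with $\pi^*_{-B}$. Each of its continuations has probability at least $e^{-B}$, so surely $R\ge M_\nu^{-B}-1$. By (8) and $G+2D+1\le\delta_0$,
$$R+14\delta_0\ge\tilde M_\nu^{-B}\ge\min R^\pi .$$
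The last inequality holds because $\tilde M_\nu^{-B}$ is at least the conditional $\mathrm{EntRM}_{-B}$ of the return of $\pi$, given the ghost history.

This second case therefore contributes only when $T\ge\min R^\pi$. For such $T$, it contributes at most $\mathbb P(\nu\le n)\le p^H/10\le\mathbb P^\pi(R\le T)/10$. ∎

### C.4 The upper tail

**Lemma C.4.** *There is a front-switching policy $\sigma^+$ such that, for all $T\ge\mu+2\delta_0$,*
$$\Pr(\text{no alarm},\ R+14\delta_0>T)\ge4\,\mathbb P^\pi(R>T).$$

*Proof.* Let $k$ be the first index with $\tilde M^0_k\ge\mu+2\delta_0$, and let $\gamma=\mathbb P^\pi(k\le n)$. By (3), $\gamma\le10^{-4}$. The event $\tilde R>T$ implies $k\le n$, so there is nothing to prove if $\gamma=0$.

Otherwise, draw the ghost up to block $k$, conditioned on $k\le n$. The real policy plays $\pi_0^*$ for $k$ blocks and then tracks with sign $+1$. Put $\beta_i=0$ for $i\le k$, and
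$$Z_j=\sum_{i\le j\wedge\nu}\xi_i^{\beta_i},\qquad\mathcal G=\{\nu=\infty,\ \min_jZ_j>-2\delta_0\}.$$

*Step 1: $\mathcal G$ is likely under $\mathbb Q$, whatever the ghost does.* Under $\mathbb Q$ the ghost has law $\mathbb P^\pi(\cdot\mid k\le n)$, and its transitions do not depend on the real trajectory. Conditioning on the whole ghost therefore leaves the reweighted real transitions unchanged.

For $i\le k$, the increment of $Z$ has conditional mean zero. In a tracking block, the conditional $\mathbb Q$-mean of $\beta_i\xi_i^{\beta_i}$ is a relative entropy, hence nonnegative. So $Z$ is a submartingale given the ghost, and (3) applies to $-Z$.

Also, $\mathbb Q(\nu\le n)\le p^H/10$ by Lemma C.2, while each possible ghost has probability at least $p^H$. Together these give $\mathbb Q(\mathcal G\mid\text{ghost})\ge0.8$.

*Step 2: on $\mathcal G$ the real return keeps up with the ghost.* We have $M_k^0=\mu+Z_k>\mu-2\delta_0$ and $\tilde M_k^0\le\mu+2\delta_0+G$. So $S_k\ge\tilde S_k-4\delta_0-G-D$. By (7), $R+14\delta_0\ge\tilde R$.

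*Step 3: on $\mathcal G$ there is no alarm.* For $\beta>0$, put $a_t^\beta=\min_x(V_t^\beta(x)-V_t^0(x))$. Evaluate the action of $\pi^*_0$ and apply Jensen's inequality. This gives $V_t^\beta\ge V_t^0+a_{t+1}^\beta$, so $a_t^\beta\ge a^\beta_{t+1}$.

Let $f_j^\beta=W_j^\beta-W_j^0-a^\beta_{t_j}$. Then $0\le f_j^\beta\le2D$ and
$$\xi_j^\beta-\xi_j^0\le f_j^\beta(X_j)-f_{j-1}^\beta(X_{j-1}).$$
The functions $f_j^\beta$ and $f_j^{\beta'}$ both have minimum zero, so $\|f_j^\beta-f_j^{\beta'}\|_\infty\le\operatorname{sp}(W_j^\beta-W_j^{\beta'})$. Sum over the tracking blocks and regroup as in Lemma C.2. On $\mathcal G$ we get, for all $j$,
$$M_j^0-\mu\ge Z_j-2D-n\omega>-3\delta_0 .$$

Finally, (6) and Step 1 give
$$\mathbb P(\mathcal G,\ \tilde R>T)\ge e^{-1/4}\,\mathbb Q(\mathcal G,\ \tilde R>T)\ge0.8\,e^{-1/4}\,\frac{\mathbb P^\pi(R>T)}{\gamma}\ge4\,\mathbb P^\pi(R>T).$$
By Steps 2 and 3, this proves the lemma. ∎

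### C.5 Joining the two tails

Define $\sigma$ as follows. Start with $\sigma^+$ with probability $1/4$, and with $\pi_0^*$ otherwise. If the alarm rings, switch to the continuation of Lemma C.3. By (3), the alarm has probability at most $1/4+10^{-4}\le1/2$.

Let $T<\mu+2\delta_0$. Without an alarm, $R=M^0_n\ge\mu-3\delta_0$, so $R+14\delta_0>T$. Lemma C.3 then gives
$$\Pr(R^\sigma+14\delta_0\le T)\le\tfrac12\cdot2\,\mathbb P^\pi(R\le T).\tag{9}$$
For $T\ge\mu+2\delta_0$, Lemma C.4 gives $\Pr(R^\sigma+14\delta_0>T)\ge\frac14\cdot4\,\mathbb P^\pi(R>T)$.

Thus $R^\sigma+14\delta_0\succeq R^\pi$. Dominance is preserved by mixtures, so the result extends to randomized $\pi$.

For $\sigma'$, always start with $\pi_0^*$. Inequality (9) still holds. It says that $R^{\sigma'}+14\delta_0\succeq\min\{R^\pi,c\}$, where $c=\mu+2\delta_0$. This also extends to randomized $\pi$, since $c$ does not depend on $\pi$.

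The quantile function of $R^\pi$ is the sum of those of $\min\{R^\pi,c\}$ and $(R^\pi-c)_+$. A CVaR is at most the mean, so
$$\mathrm{CVaR}_\alpha[R^\pi]\le\mathrm{CVaR}_\alpha[\min\{R^\pi,c\}]+\mathbb E(R^\pi-c)_+ .$$
Integrating (3) bounds the last term by $1.3\,G\sqrt n\le\delta_0$. ∎

## Appendix D. Proof of Theorem 5.1

We use rewards in $[-10,10]$ and divide them by $10$ at the end. Rescaling does not change the front. Let $H$ be large, and put $q=(2H+2)^{-H}$ and $\alpha=q^{4H+2}$. We first treat item 1 with $k=1$.

### D.1 The MDP

The states are an initial state $o$ and the *prices* $b\in\{1,1+1/H,\dots,3\}$. There are three kinds of actions.

- **Coin**, available everywhere, moves to $o$. It pays $0$ with probability $q^{4+2/H}$, and $5$ otherwise.
- **Enter**, available at $o$, pays $-10$ and moves to price $2$.
- **Direction** $d\in\{-1,1\}$ is available at each price $b$, except that only $d=1$ is allowed at $b=1$ and only $d=-1$ at $b=3$. For each price $b'$, with probability $q^{4-bd+\mathbf 1\{b'\ne b\}}$ it pays $d$ and moves to $b'$. Such an outcome is a *trade*. With the remaining probability it pays $4$ and stays at $b$.

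Trades have total probability at most $(2H+1)q\le1/2$. All nonzero probabilities are at least $q^8$, so $\Lambda=O(\log H)$.

### D.2 The front never leaves $o$

Write $\beta=u\log q$ with $u\in\mathbb R$. Let $g$ be the $\mathrm{EntRM}_\beta$ of one coin, and put $C_t=(H+1-t)g$. We claim that Coin is the only greedy action at $o$, and that
$$V_t^\beta(o)=C_t,\qquad C_t\le V_t^\beta(b)\le C_t+9.\tag{10}$$
The lower bounds follow by playing Coin.

For $u\ge1$, the exponential moment of a coin is at most $q^{4+2/H}+q^5\le q^{4+1/H}$. Hence $g\ge(4+1/H)/u$. By monotonicity in $\beta$, we have $g>4$ for all $u\le1$. In that range every other action pays less than $g$, and induction gives $V^\beta_t\equiv C_t$.

Now let $u>1$, and let $b_u$ be a price nearest to $\min\{u,3\}$. Every direction allowed at $b_u$ satisfies $(u-b_u)d\le1/H$. We prove (10) together with $V_t^\beta(b_u)=C_t$, by backward induction.

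In the exponential moment of direction $d$ at price $b$, keep only the trade that leads to $b_u$. The value of that action is then at most
$$C_{t+1}+d+\frac{4-bd+\mathbf 1\{b\ne b_u\}}u .$$
This is at most $C_{t+1}+9$. For $b=b_u$ it is at most $C_{t+1}+(4+1/H)/u\le C_t$. Enter has value at most $C_{t+1}-1<C_t$. This proves the claim.

A policy supported on the front therefore plays $H$ coins. Its return is $0$ with probability $\alpha$, so its $\mathrm{VaR}_\alpha$ is $0$.

### D.3 A better policy

Let $L=\lfloor(H^2/2)^{1/3}\rfloor$. The policy plays Enter, and then only directions. Let $y$ be the sum of $d$ over past trades.

- In the *first phase*, while $|y|<L$, play $d=1$ if $b\le2+y/L$, and $d=-1$ otherwise.
- If this phase ends at $y=L$, play $d=1$ from then on, whenever it is allowed.
- If it ends at $y=-L$, play $d=-1$ from then on, whenever it is allowed.

Consider a trajectory with $N$ trades $(b_i,d_i)$, of which $s$ change the price, and with $J$ rewards equal to $4$. Let $y_i=d_1+\dots+d_i$. The probability of this trajectory is at most $q^{4N+K}$, where $K=s-\sum_ib_id_i$.

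**Claim.** *If $N\ge H/2$, then $K\ge L/2-1-\lambda y_N$ for some $\lambda\in\{1,2,3\}$.*

Let $N_1$ be the number of trades in the first phase, and put $\Gamma=\sum_{i\le N_1}|2+y_{i-1}/L-b_i|$. The choice of $d_i$ and the identity $2y_{i-1}d_i=y_i^2-y_{i-1}^2-1$ give
$$-\sum_{i\le N_1}b_id_i=\Gamma+\frac{N_1}{2L}-2y_{N_1}-\frac{y_{N_1}^2}{2L}.\tag{11}$$

If the phase ends at $L$, all later trades satisfy $(3-b_i)d_i\ge0$. Hence $K\ge-2L-L/2-3(y_N-L)=L/2-3y_N$.

If it ends at $-L$, all later trades satisfy $(1-b_i)d_i\ge0$. Hence $K\ge2L-L/2-(y_N+L)=L/2-y_N$.

If it never ends, split the trades into at most $s+1$ runs at constant price. Within a run, $|2+y/L-b|$ increases by $1/L$ at each trade. A run of length $j$ thus contributes at least $j^2/(2L)$ to $\Gamma+N/(2L)$. Since $1+j^2/(2L)\ge j\sqrt{2/L}$,
$$s+1+\Gamma+\frac N{2L}\ge N\sqrt{2/L}\ge\frac H{\sqrt{2L}}\ge L.\tag{12}$$
With (11), this gives $K\ge L/2-1-2y_N$ and proves the claim.

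Now suppose that $R=-10+y_N+4J\le L/7$. Since $y_N\ge-H$, we have $J\le(H+L/7+10)/4$. So $N=H-1-J\ge H/2$ for large $H$. Also, $-\lambda y_N\ge4J-3(L/7+10)$. The claim gives
$$4N+K\ge4H+L/14-35 .$$
There are at most $(2H+2)^H=1/q$ trajectories. Hence, for large $H$,
$$\Pr(R\le L/7)\le q^{4H+L/14-36}<\alpha .$$
After rescaling, all spans are at most $0.9$ and $\mathrm{VaR}_\alpha^*\ge L/70$. This proves item 1 for $k=1$.

### D.4 General $k$

Take the rescaled MDP of horizon $H/k$, and stretch each of its steps into $k$ steps. The first of these draws $(r,x')$ and stores both in the state. The next $k-1$ steps ignore the action and pay $r$ again.

At decision times, the new values at parameter $\beta$ are $k$ times the old values at parameter $k\beta$. The front is therefore unchanged, and all spans are at most $0.9k+2(k-1)\le3k$. Returns are multiplied by $k$, so the loss is at least $ck(H/k)^{2/3}$.

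### D.5 One state

Let $L=\lfloor\sqrt H/2\rfloor$. The actions are Coin and the prices $b\in\{1,1+1/L,\dots,3\}$. Price $b$ pays $d$ with probability $q^{4-bd}$, for each $d=\pm1$, and pays $4$ otherwise. The outcomes $\pm1$ are the trades.

For $u\le1$, the entropic value of a price is at most $4<g$. For $u>1$, it is at most $\min_d\,(4+(u-b)d)/u\le4/u<g$. So the front again plays only Coin.

The better policy plays $b=2+y/L$ until $|y|=L$, and keeps the price $3$ or $1$ afterwards. The argument of D.3 applies with $s=\Gamma=0$. Inequality (12) is replaced by $N/(2L)\ge H/(4L)\ge L$. The absence of an Enter step only improves the remaining estimates. After rescaling, $\mathrm{VaR}^*_\alpha\ge L/70$, which proves item 2. ∎
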